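\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\pr}{\textnormal{pr}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\rZ}{\mathrm{Z}}
\newcommand{\rM}{\mathrm{M}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{\bf A Short Proof of the Sharp Bounds on Causal Responsibility of Two Risk Factors via Ordered Causal Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average causal responsibility of a risk factor for an adverse outcome is the mean of a prescribed share over an unobserved causal type. For two binary factors, Luo, Deng, Zhao and Geng obtained sharp bounds on this quantity for every apportionment rule, assuming no confounding and monotonicity. This paper gives a short, self-contained proof of their theorem. When the six monotone types are sorted as binary numbers, their cumulative probabilities can be read directly from the four observed risks and one unknown. Requiring these probabilities to be nondecreasing gives the exact range of the unknown, and one summation by parts gives the bounds in all exposure scenarios. The two point-identification theorems of the same authors follow as special cases. We illustrate the argument with data on smoking, asbestos and lung cancer.
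\end{abstract}

\noindent\textit{Keywords:} Causal responsibility; Causes of effects; Monotonicity; Partial identification; Summation by parts.

\section{Introduction}

Dividing the blame for a harm between two exposures requires knowing what would have happened without one or both of them. Epidemiologists and courts meet this difficulty when a smoker who worked with asbestos develops lung cancer. The fair division depends on whether the disease needed both exposures, a particular one, either one, or neither, and the patient's record does not reveal which.

Population data narrow the possibilities. The rates of \citet{hilt}, as used by \citet{luoA}, are $\xi_{00}=0.12\%$ for the unexposed, $\xi_{10}=0.95\%$ for smoking alone, $\xi_{01}=0.67\%$ for asbestos alone, and $\xi_{11}=4.51\%$ for both. If neither exposure is ever protective, there are six causal types, and four risks do not determine their distribution.

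For a single cause, monotonicity and no confounding identify the probability of necessity \citep{tian}. For two causes, the type probabilities were bounded by \citet{miettinen} and \citet{darroch}, and identified with the help of a secondary outcome by \citet{luoB}. \citet{luoA} attached shares of responsibility to the types. They showed that the average share is point-identified under a balance condition, and gave sharp bounds for arbitrary shares. The route laid out in their main text takes the range of one joint probability $\nu$ from \citet{darroch}, expresses the posterior probability of each type through $\nu$, and averages the shares in each of three exposure scenarios. More generally, \citet{koch25,koch26} show that the mean of a function of the potential outcomes is identified exactly when the function is additive on the permitted support. That criterion explains the balance condition, but does not give the bounds when balance fails.

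In this paper, we prove the sharp bounds by working with cumulative probabilities of types. No linear system has to be solved, no earlier bound is invoked, and the three scenarios share one calculation. The theorems are those of \citet{luoA}; our contribution is the argument. Its model is the familiar case of a totally ordered treatment, where monotone response \citep{manski} makes the outcome events nested and the type probabilities are successive differences of risks; see \citet[Example~2]{koch26}. With two factors, the events for the two single exposures are not nested. We place one of them between their intersection and their union, which restores a chain.

Table~\ref{tab:chain} shows this chain for the lung cancer example. Its last column must be nondecreasing, and any nondecreasing column defines a distribution of types. This gives both the validity and the sharpness of the range of $\nu$. Any average share is then a weighted sum of the same column. The complete proof is in Section~\ref{sec:proof} of the Supplementary Material, included below.

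\begin{table}[ht]
\centering
\caption{The six monotone types in decreasing binary order. The digits give the outcome under no exposure, asbestos alone, smoking alone, and both. The unknown $\nu$ is the probability of the event in row 2.}
\label{tab:chain}
\small
\begin{tabular}{cllc}
\toprule
$k$ & Type $t_k$ & Types $t_1,\dots,t_k$ are those with cancer under & $F_k=\pr(t_1,\dots,t_{k-1}\text{ or }t_k)$\\
\midrule
1 & $1111$ (doomed) & no exposure & $\xi_{00}$\\
2 & $0111$ (parallel) & each single exposure & $\nu$\\
3 & $0101$ (asbestos-only) & asbestos alone & $\xi_{01}$\\
4 & $0011$ (smoking-only) & at least one single exposure & $\xi_{01}+\xi_{10}-\nu$\\
5 & $0001$ (synergistic) & dual exposure & $\xi_{11}$\\
6 & $0000$ (immune) & (no condition) & $1$\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Definitions}

\subsection{Setup and Causal Types}

We adopt the setting of \citet{luoA}. The risk factors $Z$ and $M$ and the outcome $Y$ are binary, and neither factor affects the other. In the example, $Z$ is smoking and $M$ is asbestos. All probabilities may be read as conditional on covariates. The potential outcomes $Y_{zm}$ satisfy consistency, $Y=Y_{ZM}$, and form the causal type $T=(Y_{00},Y_{01},Y_{10},Y_{11})$. A value of $T$ is written as a string $t=y_{00}y_{01}y_{10}y_{11}$.

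Let $\xi_{zm}=\pr(Y=1\mid Z=z,M=m)$. The evidence about a case is $\Ev_{zm}=(Z=z,M=m,Y=1)$ with $zm\in\{11,10,01\}$, and we write $\pi(t\mid\Ev_{zm})=\pr(T=t\mid\Ev_{zm})$. Events on which we condition are taken to have positive probability.

\subsection{Type-Specific Responsibilities and Average Causal Responsibility}

For each evidence $\Ev_{zm}$ and each type with $y_{zm}=1$, an apportionment rule specifies nonnegative shares $R_j(t\mid\Ev_{zm})$, $j\in\{0,\rZ,\rM\}$, that sum to one. The index $0$ stands for background causes, and an absent factor has share zero. The average causal responsibility is
\[
R_j(\Ev_{zm})=\sum_{t:\,y_{zm}=1}R_j(t\mid\Ev_{zm})\,\pi(t\mid\Ev_{zm}).
\]
When $j$ and $\Ev_{zm}$ are fixed, we abbreviate
\begin{equation}\label{eq:r}
r_t=\begin{cases}R_j(t\mid\Ev_{zm})&\text{if }y_{zm}=1,\\ 0&\text{if }y_{zm}=0.\end{cases}
\end{equation}
Extending the shares by zero lets one formula cover all three scenarios.

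\section{Identification of Average Causal Responsibility}

Two assumptions are in force throughout. Assumptions and theorems are numbered as in \citet{luoA}.

\begin{assumption}[No Confounding]\label{a:nc}
$(Z,M)\indep T$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mono}
With probability one, $Y_{00}\le\min(Y_{01},Y_{10})$ and $\max(Y_{01},Y_{10})\le Y_{11}$.
\end{assumption}

Assumption~\ref{a:nc} and consistency give $E(Y_{zm})=\xi_{zm}$. Under Assumption~\ref{a:mono}, $Y_{00}=1$ forces $T=1111$ and $Y_{11}=0$ forces $T=0000$. Otherwise only the two middle digits are free, which leaves the six types of Table~\ref{tab:chain}. We call a joint distribution of $(Z,M,T)$ a \emph{compatible model} if it satisfies both assumptions and induces the observed distribution of $(Z,M,Y)$.

The simplest rule divides responsibility evenly among the factors that play a causal role.

\begin{assumption}[Active-only Rule]\label{a:active}
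Type $1111$ gives both factors share zero. Under $\Ev_{11}$, types $0001$ and $0111$ give each factor one half, type $0011$ gives everything to $Z$, and type $0101$ gives everything to $M$. Under a single exposure, every possible type other than $1111$ gives everything to the factor that is present.
\end{assumption}

\begin{theorem}[Point Identification under Monotonicity]\label{thm:active}
Under Assumptions~\ref{a:nc}--\ref{a:active}, $R_0(\Ev_{zm})=\xi_{00}/\xi_{zm}$ in all three scenarios, $R_\rM(\Ev_{10})=R_\rZ(\Ev_{01})=0$, and
\begin{align*}
R_\rZ(\Ev_{11})&=\frac{\xi_{11}+\xi_{10}-\xi_{01}-\xi_{00}}{2\xi_{11}},&
R_\rZ(\Ev_{10})&=\frac{\xi_{10}-\xi_{00}}{\xi_{10}},\\
R_\rM(\Ev_{11})&=\frac{\xi_{11}+\xi_{01}-\xi_{10}-\xi_{00}}{2\xi_{11}},&
R_\rM(\Ev_{01})&=\frac{\xi_{01}-\xi_{00}}{\xi_{01}}.
\end{align*}
\end{theorem}

Under dual exposure, each factor thus receives its risk difference, averaged over the two levels of the other factor and divided by $\xi_{11}$.

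\section{Extension to Arbitrary Type-Specific Responsibilities}

\subsection{Point Identification under Balanced Responsibility}

For a general rule, use the notation \eqref{eq:r} to define
\begin{equation}\label{eq:ab}
\begin{aligned}
\alpha_j(\Ev_{zm})&=\frac{(r_{1111}-r_{0111})\xi_{00}+(r_{0101}-r_{0001})\xi_{01}+(r_{0011}-r_{0001})\xi_{10}+r_{0001}\xi_{11}}{\xi_{zm}},\\
\beta_j(\Ev_{zm})&=\frac{r_{0001}-r_{0011}-r_{0101}+r_{0111}}{\xi_{zm}}.
\end{aligned}
\end{equation}
Under $\Ev_{11}$, these are the coefficients in case (i) of Theorem~3 of \citet{luoA}. Under $\Ev_{10}$ we have $r_{0101}=r_{0001}=0$, and under $\Ev_{01}$ we have $r_{0011}=r_{0001}=0$. So \eqref{eq:ab} also contains their cases (ii) and (iii):
\begin{equation}\label{eq:single}
\begin{aligned}
\alpha_j(\Ev_{10})&=\frac{(r_{1111}-r_{0111})\xi_{00}+r_{0011}\xi_{10}}{\xi_{10}},&\quad
\beta_j(\Ev_{10})&=\frac{r_{0111}-r_{0011}}{\xi_{10}},\\
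\alpha_j(\Ev_{01})&=\frac{(r_{1111}-r_{0111})\xi_{00}+r_{0101}\xi_{01}}{\xi_{01}},&
\beta_j(\Ev_{01})&=\frac{r_{0111}-r_{0101}}{\xi_{01}}.
\end{aligned}
\end{equation}
Both coefficients vanish for an absent factor. Their three balance conditions likewise become one.

\begin{assumption}[Balanced Responsibility]\label{a:bal}
In each scenario, $r_{0001}+r_{0111}=r_{0011}+r_{0101}$ for $j\in\{\rZ,\rM\}$.
\end{assumption}

\begin{theorem}[Point Identification under Structural Balance]\label{thm:bal}
Under Assumptions~\ref{a:nc}, \ref{a:mono} and~\ref{a:bal}, $R_j(\Ev_{zm})=\alpha_j(\Ev_{zm})$ for all $j\in\{0,\rZ,\rM\}$ and $zm\in\{11,10,01\}$. In \eqref{eq:single}, $r_{0111}$ may be replaced by $r_{0011}$ under $\Ev_{10}$ and by $r_{0101}$ under $\Ev_{01}$.
\end{theorem}

\subsection{Sharp Bounds with Arbitrary Type-Specific Responsibilities}

The main theorem drops the balance condition and contains the two preceding results. Put
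\[
\nu=\pr(Y_{01}=Y_{10}=1),\qquad
\nu^\ell=\max\{\xi_{00},\,\xi_{01}+\xi_{10}-\xi_{11}\},\qquad
\nu^u=\min\{\xi_{01},\xi_{10}\}.
\]

\begin{theorem}[Sharp Bounds]\label{thm:main}
Under Assumptions~\ref{a:nc} and~\ref{a:mono}, the values of $\nu$ in compatible models fill exactly the interval $[\nu^\ell,\nu^u]$. In each such model, for every rule, every $j\in\{0,\rZ,\rM\}$ and every $zm\in\{11,10,01\}$,
\begin{equation}\label{eq:affine}
R_j(\Ev_{zm})=\alpha_j(\Ev_{zm})+\beta_j(\Ev_{zm})\,\nu .
\end{equation}
Hence, with the argument $\Ev_{zm}$ suppressed,
\[
\alpha_j+\min\{\beta_j\nu^\ell,\beta_j\nu^u\}\;\le\;R_j\;\le\;\alpha_j+\max\{\beta_j\nu^\ell,\beta_j\nu^u\},
\]
and every value between these bounds, endpoints included, occurs in a compatible model.
\end{theorem}

Since the same $\nu$ appears for every factor and scenario, Theorem~\ref{thm:main} also describes the responsibilities jointly: they range over a line segment. Subtracting each term of $\nu^\ell$ from each term of $\nu^u$ shows that the bounds on $R_j$ have width
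\[
|\beta_j|\,\min\{\xi_{01}-\xi_{00},\ \xi_{10}-\xi_{00},\ \xi_{11}-\xi_{01},\ \xi_{11}-\xi_{10}\}.
\]
When all four risk differences are positive, $\beta_j=0$ is therefore necessary as well as sufficient for point identification, in agreement with \citet[Theorem~2]{koch26}.

\section{Lung Cancer Attributable to Smoking and Asbestos: A Numerical Example}

With risks and $\nu$ expressed in percent, the first five rows of Table~\ref{tab:chain} read
\[
0.12\;\le\;\nu\;\le\;0.67\;\le\;1.62-\nu\;\le\;4.51,
\]
so $\nu\in[0.12,0.67]$. Under $\Ev_{11}$, the workplace-oriented rule of \citet{luoA} gives asbestos the shares $(0.1,\,0.7,\,1,\,0.2,\,0.6,\,0)$ along $t_1,\dots,t_6$. Weighting the chain by the successive drops in these shares gives
\[
4.51\,R_\rM(\Ev_{11})=-0.6(0.12)-0.3\nu+0.8(0.67)-0.4(1.62-\nu)+0.6(4.51)=2.522+0.1\nu .
\]
Thus $R_\rM(\Ev_{11})\in[56.19\%,57.41\%]$. For smoking, the shares $(0,\,0.3,\,0,\,0.8,\,0.4,\,0)$ give $4.51\,R_\rZ(\Ev_{11})=1.880-0.1\nu$, so $R_\rZ(\Ev_{11})\in[40.20\%,41.42\%]$. Both intervals match those reported by \citet{luoA}.

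\section{Discussion}

The range of $\nu$, its attainability and the formula for responsibility all come from one identity, \eqref{eq:chain} below. The route through individual type probabilities is elementary too, and the two are related by a triangular change of coordinates. The gain is that cumulative probabilities can be written down by inspection, and their only constraint is their order. The detailed proofs of \citet{luoA} are in a supplement that we have not consulted, so our comparison is with the route indicated in their main text.

The argument depends on there being just one incomparable pair of exposure combinations. With three factors there are twenty monotone types and only eight risks, so a single unknown no longer suffices. We make no claim about that setting.

\section*{Supplementary Material}

Section~\ref{sec:proof} proves Theorem~\ref{thm:main}. Section~\ref{sec:cor} specializes it to Theorems~\ref{thm:active} and~\ref{thm:bal}.

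\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

List the six types as $t_1,\dots,t_6=1111,\,0111,\,0101,\,0011,\,0001,\,0000$, and let $I_k$ indicate that $T$ is among the first $k$. Reading the digits shows that
\begin{equation}\label{eq:chain}
(I_1,\dots,I_5)=(Y_{00},\ \ Y_{01}Y_{10},\ \ Y_{01},\ \ Y_{01}+Y_{10}-Y_{01}Y_{10},\ \ Y_{11}).
\end{equation}
In a compatible model, the cumulative probabilities $F_k=E(I_k)$ are therefore
\begin{equation}\label{eq:F}
(F_1,\dots,F_5)=(\xi_{00},\ \ \nu,\ \ \xi_{01},\ \ \xi_{01}+\xi_{10}-\nu,\ \ \xi_{11}),\qquad F_0=0,\quad F_6=1 .
\end{equation}

\paragraph{The range of $\nu$.}
The four inequalities $F_1\le\dots\le F_5$ say precisely that $\nu^\ell\le\nu\le\nu^u$, so the interval contains every compatible value. Conversely, for any $\nu$ in the interval, \eqref{eq:F} is nondecreasing and defines a distribution $\pr(T=t_k)=F_k-F_{k-1}$ on the six types. Taking expectations in \eqref{eq:chain} shows that this distribution has $E(Y_{01}Y_{10})=\nu$ and $E(Y_{zm})=\xi_{zm}$ for all $z,m$; for $Y_{10}$, use $Y_{10}=I_2-I_3+I_4$. Drawing $T$ from it independently of $(Z,M)$ and setting $Y=Y_{ZM}$ gives a compatible model.

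\paragraph{The responsibility.}
By consistency and Assumption~\ref{a:nc}, $\pi(t\mid\Ev_{zm})=y_{zm}\,\pr(T=t)/\xi_{zm}$. Since $r_{0000}=0$, summation by parts gives
\begin{align*}
\xi_{zm}R_j(\Ev_{zm})
&=\sum_{k=1}^5 r_{t_k}(F_k-F_{k-1})=\sum_{k=1}^5(r_{t_k}-r_{t_{k+1}})F_k\\
&=(r_{1111}-r_{0111})\xi_{00}+(r_{0111}-r_{0101})\nu+(r_{0101}-r_{0011})\xi_{01}\\
&\qquad+(r_{0011}-r_{0001})(\xi_{01}+\xi_{10}-\nu)+r_{0001}\xi_{11}.
\end{align*}
By \eqref{eq:ab}, the right side is $\xi_{zm}(\alpha_j+\beta_j\nu)$, which proves \eqref{eq:affine}. As $\nu$ runs over $[\nu^\ell,\nu^u]$, this affine function takes exactly the values between the stated bounds. \qed

\section{Proofs of Theorems~\ref{thm:active} and~\ref{thm:bal}}\label{sec:cor}

\begin{proof}[Proof of Theorem~\ref{thm:bal}]
Assumption~\ref{a:bal} states that $\beta_\rZ=\beta_\rM=0$. The three shares sum to one on each type with $y_{zm}=1$. Hence $\xi_{zm}(\beta_0+\beta_\rZ+\beta_\rM)$ equals $1-1-1+1$ under dual exposure and $1-1$ under a single exposure, and $\beta_0=0$ as well. Now apply \eqref{eq:affine}. The last assertion is the equation $\beta_j=0$ in \eqref{eq:single}.
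\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}]
For $j=\rZ$, the shares $(r_{t_1},\dots,r_{t_5})$ are $(0,\frac12,0,1,\frac12)$ under $\Ev_{11}$, $(0,1,0,1,0)$ under $\Ev_{10}$, and zero under $\Ev_{01}$. In each case $\beta_\rZ=0$, and $\alpha_\rZ$ is the stated value. Exchanging the two factors gives $R_\rM$, and $R_0=1-R_\rZ-R_\rM$.
\end{proof}

\end{document}
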